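# Limits of coherence in excitable phase oscillators with negative event-triggered feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular the output of a noisy excitable phase oscillator, described by the Adler equation, can be made by negative event-triggered feedback of fixed strength. The value $1/\sqrt3$, reported as a floor for the coefficient of variation (CV) of this model, is not a bound. For every negative feedback strength, slow feedback and weak noise close to the bifurcation make the CV arbitrarily small. The price is a low firing rate $r$. For exponentially decaying feedback, we prove that the smallest CV is asymptotic to $16\pi/[3\sqrt6\ln^2(1/r)]$ as $r\to0$. Log-convex kernels, such as mixtures of exponentials and power laws, do no better if each event changes the frequency by at most $1/4$. For negative feedback of arbitrary shape and history dependence, the smallest CV is of order $\sqrt r\,\ln^{1/3}(1/r)$. A constant inhibition of fixed duration attains this order. The lower bounds cover all noise strengths and the entire excitable regime.

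## I. INTRODUCTION

Neurons, lasers and other excitable systems emit pulses when driven by noise. Near a saddle-node on invariant circle bifurcation, they are commonly modeled by the Adler equation

$$\dot\phi=\omega_0+\Delta\omega(t)-\sin\phi+\sqrt{2D}\,\xi(t).\tag{1}$$

Here $\xi$ is unit white Gaussian noise and $\Delta\omega$ is a feedback term. An event occurs when $\phi$ reaches $2\pi$, and $\phi$ is then reset to $0$. In the excitable regime $0<\omega_0<1$, the interevent intervals (IEIs) are most regular at a finite noise strength, an effect called coherence resonance [1].

Without feedback this regularity is modest. The coefficient of variation $C_v$ of the IEIs equals $1/\sqrt3$ for the normal form at the bifurcation [2], and it is larger on the excitable side [3]. This value has recently been discussed as a dynamical limit on the coherence of eq. (1) [4]. At weak noise it is far more restrictive than the thermodynamic uncertainty relation [5].

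Kromer, Lindner and Schimansky-Geier [6] studied feedback in which each event changes $\Delta\omega$ by $2\pi a/\tau$, after which $\Delta\omega$ decays on the timescale $\tau$. They showed that such feedback can reduce the variability, but noted that $C_v$ remained above $1/\sqrt3$ in the excitable regime. Related studies treat positive feedback [7], slow feedback of the phase itself [8], and adaptation currents in neurons [9]. These works use simulations and approximations for particular feedback laws.

It is also known that a slow variable can turn noise-induced escapes into almost periodic motion [10,11]. The coherence of this self-induced stochastic resonance grows with the timescale separation [12], and the statistics of escape over a slowly lowered barrier are classical [13]. Our example with exponential feedback uses that mechanism. To our knowledge, however, no lower bound is available that covers all parameters of eq. (1) or all shapes of the feedback. The idea of seeking limits that hold for every feedback law is taken from work on molecular fluctuations [14].

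Here we derive such bounds and show that they are attained. Fix $a<0$, and let $C_v^{\min}(r)$ be the infimum of $C_v$ over all $0<\omega_0<1$, all $D>0$ and all feedback in a given class, subject to a firing rate of at least $r$. For the exponential feedback of Ref. [6], with any $\tau$, we prove

$$C_v^{\min}(r)\sim\frac{K}{\ln^2(1/r)},\qquad K=\frac{16\pi}{3\sqrt6}\approx6.84,\qquad r\to0.\tag{2}$$

Thus arbitrarily weak negative feedback removes the floor $1/\sqrt3$, and the constant does not depend on $a$. For arbitrary negative event-triggered feedback of strength at most $|a|$, we prove

$$C_v^{\min}(r)\asymp\sqrt r\,\ln^{1/3}(1/r),\qquad r\to0,\tag{3}$$

where $\asymp$ means equality up to factors that depend only on $a$. Changing the shape of the feedback therefore turns a logarithmic law into a power law.

Section II defines the feedback classes, and section III collects estimates of first passage times. We prove eq. (3) in section IV and eq. (2) in section V. Section VI discusses the results. The appendices contain the proofs for section III.

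## II. THE MODEL

As in Ref. [6], the phase is reset only at $2\pi$, so backward turns must be undone before the next event. Let $t_i$ be the event times. We consider stationary sequences of IEIs $T=t_{i+1}-t_i$ with finite mean $m=1/r$ and standard deviation $\sigma$, so that $C_v=\sigma/m$. The mean IEI without feedback, at the same $\omega_0$ and $D$, is $m_0=1/r_0$.

A *negative event-triggered feedback* selects at each event a locally integrable function $v\ge0$, called the *protocol*. It applies $\Delta\omega(t_i+t)=-v(t)$ until the next event. The protocol may depend on the whole past and may be random, but it is independent of the noise after $t_i$. The feedback has *strength at most* $|a|$ if

$$\Big\langle\int_0^Tv(t)\,dt\Big\rangle\le A:=2\pi|a|.\tag{4}$$

Feedback with a *kernel* $k\ge0$, normalized by $\int_0^\infty k=1$, is the special case

$$v(t)=A\sum_{j\le i}k(t+t_i-t_j).\tag{5}$$

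It satisfies eq. (4) with equality, because stationarity turns the left side into $A\sum_{n\ge0}\langle\int_{t_n-t_0}^{t_{n+1}-t_0}k\rangle$. The model of Ref. [6] has $k(t)=e^{-t/\tau}/\tau$.

To describe one IEI, put $\theta=\phi-\pi/2$, $\delta=1-\omega_0$ and $\mu(t)=\delta+v(t)$. Then

$$d\theta=[1-\cos\theta-\mu(t)]\,dt+dB,\qquad\theta(0)=-\pi/2,\tag{6}$$

where $B$ is a Brownian motion of variance $2Dt$. The IEI $T$ is the first passage time to $3\pi/2$. When convenient, we continue eq. (6) beyond $T$ without reset. We often use *comparison*: for a given noise path, lowering the initial phase or raising $\mu$ lowers the solution.

Throughout, $a<0$ is fixed. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $\omega_0$, $D$ or the shape of the feedback. We write $\|X\|_p=\langle|X|^p\rangle^{1/p}$ and $\ell=D^{-1/3}$.

## III. MEAN INTEREVENT INTERVAL AND ESCAPE RATE

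The four lemmas of this section hold for sufficiently small $D$.

### A. Constant inhibition

For constant $\mu\in[0,1)$, eq. (6) describes motion in the potential $U(\theta)=\sin\theta-(1-\mu)\theta$. Its minimum and maximum lie at $-\theta_\mu$ and $\theta_\mu$, where $\cos\theta_\mu=1-\mu$. Let $L(\mu)=2U(\theta_\mu)/D$ be the barrier in units of $D$. Since $L'(\mu)=2\theta_\mu/D$, we have $L\asymp\mu^{3/2}/D$ for all $\mu$, and

$$L\sim\frac{4\sqrt2\,\mu^{3/2}}{3D},\qquad\frac{\mu L'}{L}\to\frac32,\qquad\mu\to0.\tag{7}$$

The standard first passage formula [15] gives the mean time $\Theta_\mu(\theta)$ needed to reach the threshold from $\theta$:

$$\Theta_\mu(\theta)=\int_\theta^{3\pi/2}q_\mu,\qquad q_\mu(\theta)=\frac1D\int_0^\infty e^{[U(\theta)-U(\theta-y)]/D}\,dy.\tag{8}$$

The function $q_\mu$ is periodic and solves $Dq_\mu'+(1-\cos\theta-\mu)q_\mu=1$. The mean IEI $M(\mu)=\Theta_\mu(-\pi/2)$ increases with $\mu$. Comparison and Jensen's inequality give $m\ge m_0=M(\delta)\ge2\pi$ for every $D$.

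**Lemma 1.** *For $0\le\mu<1$,*

$$M(\mu)\ge c\,\ell\,e^{L(\mu)/2}.\tag{9}$$

*If $L(\mu)$ stays bounded, so does $M(\mu)/\ell$. For $\mu\le1/2$ we have $M(\mu+D)\le CM(\mu)$. Finally, if $\mu\to0$ and $L=L(\mu)\to\infty$, then*

$$M(\mu)\sim\pi\sqrt{2/\mu}\;e^{L},\qquad\int_{-\pi}^{\sqrt\mu}q_\mu\le e^{-cL}M(\mu).\tag{10}$$

The first part of eq. (10) is Kramers' formula [16]. Appendix A verifies that it holds uniformly near the bifurcation.

### B. Time-dependent inhibition

Now let $\mu(t)$ be deterministic. By Itô's formula, for any constant $\bar\mu\in[0,1)$,

$$d\Theta_{\bar\mu}(\theta)=\{-1+[\mu(t)-\bar\mu]\,q_{\bar\mu}(\theta)\}\,dt-q_{\bar\mu}(\theta)\,dB.\tag{11}$$

We also need three tail estimates.

**Lemma 2.** *If $b,d>0$ and $bd\ge2D$, then*

$$P\big(B(t'')-B(t')\ge d+b(t''-t')\text{ for some }0\le t'<t''\le t\big)\le\frac{2b^2t}{D}e^{-bd/D}.\tag{12}$$

*If $\mu(t)\le1/2$ at all times, then*

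$$P(\inf\theta\le-\pi-2\pi j)\le e^{-(j+1)/D},\qquad j=0,1,\dots\tag{13}$$

*If, in addition, $\mu(t)\le\bar\mu\le1/2$ for $t\ge t'$, then*

$$\|(T-t')_+\|_p\le C_pM(\bar\mu),\qquad1\le p<\infty.\tag{14}$$

The next lemma says that the feedback cannot hold the phase on the far side of the bottleneck at $\theta=0$.

**Lemma 3.** *Consider a time window of length $2\ell$ on which either $\mu\le1/2$ or $\int v\le\max(\omega_0,\sqrt D)/10$. From any initial state, the probability that $\theta$ stays in $[0,3\pi/2)$ throughout the window is at most $1-p_0$. Here $p_0>0$ is an absolute constant.*

For decreasing inhibition, $h(t)=1/M(\mu(t))$ acts as an escape rate for the survival probability $S(t)=P(T>t)$.

**Lemma 4.** *Let $\mu(t)$ be nonincreasing with $\mu(0)\le1/2$. Let $0\le t'<t''$, with $\mu(t')$ sufficiently small and $L=L(\mu(t''))$ sufficiently large. Then*

$$h(t')\int_{t'}^{t''}S-e^{-cL}\le S(t')-S(t'')\le h(t'')\int_{t'}^{t''}S+e^{-cL}.\tag{15}$$

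Lemmas 2–4 are proved in appendices B–D.

## IV. OUTPUT VARIABILITY FOR ARBITRARY FEEDBACK

**Theorem 1.** *For every $a<0$ there is $c>0$ with the following property. For all $0<\omega_0<1$, all $D>0$ and every negative event-triggered feedback of strength at most $|a|$, a stationary IEI sequence with rate $r>0$ satisfies*

$$C_v\ge c\,\frac r{r_0}\qquad\text{and}\qquad C_v\ge c\,\sqrt r\,\ln^{1/3}(1/r).\tag{16}$$

The first inequality reads $\sigma\ge c\,m_0$. Beyond a constant factor, negative feedback can thus reduce the CV only by lengthening the intervals. The second inequality arises from a limit on that lengthening.

### A. Reduction to a fixed protocol

Since $r\le r_0\le1/(2\pi)$, a failure of the theorem would produce a sequence of systems with $C_v\to0$. We consider any such sequence. All statements below refer to its sufficiently late members.

Fix $0<\epsilon\le1$, and put $s=(1+\epsilon)\sigma$ and $A'=6A/\epsilon$. Constants may now depend on $\epsilon$. The quantity

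$$\sigma^{-2}\big\langle(T-m)^2\,\big|\,v\big\rangle+\frac\epsilon A\Big\langle\int_0^Tv\,\Big|\,v\Big\rangle$$

has mean at most $1+\epsilon$. Hence it is at most $(1+\epsilon)^2$ for some protocol $v$. This protocol can be chosen within any prescribed set whose probability tends to one. We condition on it from now on, keeping the numbers $m$ and $s$ unchanged. Then

$$\langle(T-m)^2\rangle\le s^2,\qquad\Big\langle\int_0^Tv\Big\rangle\le A',\qquad\int_0^{m-2s}v\le A'.\tag{17}$$

The last bound uses $P(T>m-2s)\ge3/4$, which follows from Chebyshev's inequality.

*The noise must be weak.* We have $\theta(1)\ge-\pi/2-1-A'+B(1)$, whereas $P(T\le1)\le s^2/(m-1)^2\to0$. Therefore $D\to0$.

*Backward turns are limited.* If $\delta\le1/2$ and $D\ln m\to0$, then, with $N=\lceil A'\rceil+2$,

$$P\big(\theta(t)\ge3\pi/2-2\pi N\text{ for all }t\le m-2s\big)\to1.\tag{18}$$

Indeed, the drift is at least $1/2-v$ on each arc $[\pi/2,3\pi/2]+2\pi j$. Apply eq. (12) to $-B$ with $b=1/2$, $d=1$ and $t=m$. With probability tending to one, every downward crossing of an arc then requires $\int v\ge\pi-1>2$. By eq. (17), there are at most $A'/2$ such crossings.

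We now prove

$$m_0\le Cs,\qquad m\ln^{2/3}m\le Cm_0^2.\tag{19}$$

Together, these inequalities give Theorem 1.

### B. Jitter of the intervals

Put

$$R=\max(2,\sqrt{2/p_0}),\qquad n=\Big\lceil\frac{10A'}{\max(\omega_0,\sqrt D)}\Big\rceil,\qquad t_-=m-Rs-2n\ell.$$

With probability at least $p_0/2$, the phase satisfies $\theta\le0$ at some time in $[t_-,T)$. If $t_-<0$, time zero has this property. Otherwise, divide $[t_-,m-Rs]$ into $n$ windows of length $2\ell$. By eq. (17), Lemma 3 applies to one of them. The claim follows because $P(T\le m-Rs)\le p_0/2$.

Let $T^0$ be the passage time from $\theta=0$ to the threshold without feedback. The strong Markov property and comparison yield

$$P(T-t_->t)\ge\frac{p_0}2P(T^0>t),\qquad t\ge0.\tag{20}$$

The exponents in eq. (8) at $\theta$ and $-\theta$ differ by $2\sin\theta\,(1-\cos y)/D$. Thus $q_\delta(\theta)\ge q_\delta(-\theta)$ on $[0,\pi]$, and so $\langle T^0\rangle\ge m_0/2$. Integrating eq. (20) gives

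$$p_0m_0/4\le(R+1)s+2n\ell.$$

If $\omega_0\le1/2$, then $n\le C/\sqrt D$ and $m_0\ge c\ell e^{c/D}$ by eq. (9). The last term is negligible, and $m_0\le Cs$.

If $\omega_0>1/2$, then $n$ is bounded, and it remains to show that $\ell\le Cs$. For $\mu=0$, the rescaled process $\ell\,\theta(\ell t)$ has unit noise strength and a drift between $0$ and $1/2$ on $[-1,1]$. Starting from zero, it stays in this interval for a time $2n+1$ with probability at least $c$, by Girsanov's theorem. Comparison gives $P(T^0>(2n+1)\ell)\ge c$.

By eq. (20), it follows that $P(T>m-Rs+\ell)\ge c$. Chebyshev's inequality now forces $\ell\le Cs$. This proves the first part of eq. (19).

### C. Length of the intervals

Let $Q=\max q_\delta$. Equation (11) with $\bar\mu=\delta$, stopped at $T$, gives $m-s\le\langle T\rangle\le m_0+A'Q$.

Since $Dq_\delta'\le1+\delta Q$, we have $q_\delta\ge Q/2$ on an interval of length $DQ/[2(1+\delta Q)]$ to the left of a maximum. Hence

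$$m_0\ge\min\Big\{\pi Q,\ \frac{DQ^2}{4(1+\delta Q)}\Big\}.$$

It follows that $Q\le C(m_0+\sqrt{m_0/D}+\delta m_0/D)$. Using $m_0\ge c\ell$, we obtain

$$m\le C\ell\,m_0(1+\delta\ell^2)\le C\ell\,m_0\ln m_0.\tag{21}$$

The last step uses $\delta\ell^2\asymp L(\delta)^{2/3}$ and eq. (9). If $m_0\ge\ell\ln^2\ell$, then $\ell\ln^{5/3}m_0\le Cm_0$, and eq. (21) implies the second part of eq. (19).

Now suppose $m_0<\ell\ln^2\ell$. Then $L(\delta)\le C\ln\ln\ell$ and $m\le\ell^3$, so eq. (18) applies. Define

$$\kappa=3+4\pi^2(N+1)^2,\qquad\nu=(2D\ln\ell/\kappa^2)^{2/3}.$$

Eventually $\delta\le\nu$. It suffices to prove $m\le8A'/\nu$, since then $m\ln^{2/3}m\le C\ell^2\le Cm_0^2$.

Assume that $m>8A'/\nu$, and divide $[0,m/2]$ into blocks of length $\nu^{-1/2}$. By eq. (17), at least $A'/\sqrt\nu$ blocks are *quiet*, meaning that $\int v\le\sqrt\nu$ on the block. Call a block starting at $t'$ *active* if, throughout the block,

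$$|B(t)-B(t')-\kappa\nu(t-t')|\le\sqrt\nu.$$

Without the term $\kappa\nu(t-t')$, this event is symmetric and its probability tends to one, because $\nu^{3/2}/D\to\infty$. The Cameron–Martin formula and Jensen's inequality therefore show that a block is active with probability at least

$$\tfrac12e^{-\kappa^2\nu^{3/2}/(4D)}=\tfrac12\ell^{-1/2}.$$

These events are independent, and there are at least $\ell^{1-o(1)}$ quiet blocks. With probability tending to one, some quiet block is active.

On such a block, write $\theta=y+\zeta$ with

$$\zeta(t)=B(t)-B(t')-\kappa\nu(t-t')-\int_{t'}^tv,\qquad|\zeta|\le2\sqrt\nu.$$

The inequality $1-\cos y\le2[1-\cos(y+\zeta)]+\zeta^2$ gives

$$\dot y\ge\tfrac12(1-\cos y)+(\kappa-3)\nu.$$

One full turn of $y$ therefore takes at most $2\pi/\sqrt{(\kappa-3)\nu}$. Thus $y$ makes $N+1$ turns within the block, and $\theta$ advances by more than $2\pi N$. By eq. (18), $P(T\le m/2)\to1$. This contradicts eq. (17) and completes the proof of Theorem 1. ∎

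### D. Dead-time feedback

The second bound in eq. (16) is attained by a timer that restarts at every event.

**Theorem 2.** *Let $v(t)=A/\tau$ for $t<\tau$ and $v(t)=0$ afterwards. Choose $D=(A/\tau)^{3/2}/(4\ln\tau)$ and $\omega_0=1-D$. This feedback has strength at most $|a|$. As $\tau\to\infty$, it gives $r\sim1/\tau$ and $C_v\le C\sqrt r\,\ln^{1/3}(1/r)$.*

*Proof.* The IEIs are independent and identically distributed, and eq. (4) is immediate. An event before time $\tau$ requires a crossing of $[0,\sqrt{A/\tau}]$, where the drift is at most $-A/(2\tau)$. Equation (12) gives

$$P(T<\tau)\le2\sqrt{A/\tau}\,\frac{\ln\tau}{\tau}\le\frac1\tau.$$

By eq. (14) and Lemma 1, $\|(T-\tau)_+\|_2\le CM(D)\le C\ell$. Hence

$$\langle(T-\tau)^2\rangle\le\tau+C\ell^2\le C\tau\ln^{2/3}\tau,$$

which proves both assertions. ∎

Theorems 1 and 2 establish eq. (3).

## V. OUTPUT VARIABILITY FOR DECAYING KERNELS

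### A. Lower bound

Call a kernel *admissible* if it is exponential, with any $\tau>0$, or if it is positive and log-convex with $Ak(0)\le1/4$. Mixtures of exponentials and power laws $k\propto(t+\tau)^{-\alpha}$, $\alpha>1$, are log-convex.

**Theorem 3.** *Fix $a<0$. As $r\to0$, uniformly over $0<\omega_0<1$, $D>0$, admissible kernels and their stationary IEI sequences,*

$$C_v\ge\frac{K-o(1)}{\ln^2(1/r)}.\tag{22}$$

*Proof.* Put $\Lambda=\ln m$. It suffices to consider a sequence with $m\to\infty$ and $C_v\le K/\Lambda^2$. The results of section IV apply, and $s\le Cm/\Lambda^2$.

Every protocol (5) is nonincreasing and log-convex, since sums preserve both properties. The difference $v(0)-Ak(0)$ is the value of the preceding protocol at the end of its IEI. This value is at most the time average of that protocol over that IEI. The average tends to zero in probability, by eq. (4) and $T/m\to1$. We may therefore select the protocol in eq. (17) so that $v(0)\le Ak(0)+1/8$.

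*Step 1: the system approaches the bifurcation.* Equations (19) and (21) give $c\Lambda^2\le m/m_0\le C/D$. Equation (9) gives $D\ge cm^{-3}$ and $\delta^{3/2}\le CD\Lambda$. Thus $D\Lambda\to0$ and $\delta\to0$, so eq. (18) applies. Monotonicity gives $v(t)\le A'/t$ for $t\le m-2s$. In particular, $\mu(m/2)\to0$.

Let $3\le R\le\sqrt\Lambda$. At time $m-Rs$, at most $N$ turns remain, with probability tending to one. Each takes a mean time of at most $M(\mu(m-Rs))$. Since $P(T>m-2s)\ge3/4$, Markov's inequality yields

$$M(\mu(m-Rs))\ge\frac{Rs}{6N}.\tag{23}$$

On the other hand, $M(\delta+D)\le Cm_0\le Cs$. Taking $R=\sqrt\Lambda$, we conclude that $v(m/2)\ge v(m-Rs)\ge D\ge cm^{-3}$.

The decay rate $\beta(t)=-\dot v/v$, taken as a right derivative, is nonincreasing. Comparing $v(m/4)\le4A'/m$ with $v(m/2)$ gives $\beta(t)\le C\Lambda/m$ for $t\ge m/2$. For an exponential kernel, this forces $\tau\to\infty$. For both kinds of admissible kernel we therefore have $\mu(0)\le1/2$, as Lemma 4 requires.

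*Step 2: the escape rate grows slowly.* Put $v_*=v(m)$, $\mu_*=\mu(m)$ and $L_*=L(\mu_*)$. On the window $|t-m|\le\sqrt\Lambda\,s$, the bound on $\beta$ gives, uniformly,

$$v(t)\sim v_*,\qquad\mu(t)\sim\mu_*,\qquad L(\mu(t))\sim L_*.$$

In particular, $v_*\ge cm^{-3}$. At the left end of the window, $M/\ell\to\infty$ by eq. (23) and $s\ge c\ell$. Lemma 1 then gives $L_*\to\infty$.

Apply Lemma 4 to $[m-2s,m+2s]$, which contains $T$ with probability at least $3/4$. Together with eq. (10), it yields

$$M(\mu(m+2s))\le6s,\qquad L_*\le[1+o(1)]X,\qquad X:=\ln(m\sqrt{\mu_*}).\tag{24}$$

Next, use log-convexity between the time $m/\Lambda$, where $v\le A'\Lambda/m$, and the left end of the window, where $v\ge v_*$. Throughout the window,

$$\beta(t)\le[1+o(1)]\frac Ym,\qquad Y:=\ln\frac{A'\Lambda}{mv_*}.\tag{25}$$

Both $X$ and $Y$ are positive and at most $C\Lambda$. By eq. (7), the barrier $L(\mu(t))$ decreases on the window at a speed of at most $[1+o(1)]\gamma$, where

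$$\gamma=\frac{3\chi XY}{2m},\qquad\chi=\frac{v_*}{\mu_*}\le1.$$

The product $\gamma s$ is bounded. Pass to a subsequence on which $\gamma s\to g$.

*Step 3: slow growth forces jitter.* Consider the nondecreasing functions $z\mapsto s\,h(m+sz)$. By eqs. (23) and (24), they are bounded above at $z=-3$ and bounded away from zero at $z=2$. By eq. (10) and step 2, a subsequence converges locally uniformly to a positive function $\lambda$. Its logarithm is Lipschitz with constant $g$.

By eq. (17), we may also assume that $(T-m)/s$ converges in law to a variable $Z$ with $\langle Z^2\rangle\le1$. Passing to the limit in eq. (15) shows that the survival function of $Z$ obeys $S_Z'=-\lambda S_Z$. Therefore

$$P(Z>z)=e^{-H(z)},\qquad H(z)=\int_{-\infty}^z\lambda<\infty.$$

Finiteness of $H$ requires $g>0$. The Lipschitz property gives $H\ge\lambda/g$, so $\ln H$ is also Lipschitz with constant $g$.

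The variable $H(Z)$ has the unit exponential distribution, whose logarithm has variance $\pi^2/6$. Consequently,

$$\pi^2/6=\operatorname{Var}\ln H(Z)\le g^2\operatorname{Var}Z\le g^2.\tag{26}$$

*Step 4: optimization.* The two logarithms satisfy $2X+Y=\ln(A'm\Lambda/\chi)$. Hence

$$\chi XY\le\frac\chi8\ln^2\frac{A'm\Lambda}{\chi}\le\frac18\ln^2(A'm\Lambda)\sim\frac{\Lambda^2}8.$$

Here we used that the middle expression increases with $\chi\in(0,1]$ once $\ln(A'm\Lambda)\ge2$. Equation (26) now gives

$$\frac sm=\frac{\gamma s}{\gamma m}\ge[1-o(1)]\,\frac\pi{\sqrt6}\,\frac{16}{3\Lambda^2}.$$

The argument applies to every subsequence. Since $s/m=(1+\epsilon)C_v$ and $\epsilon$ is arbitrary, eq. (22) follows. ∎

### B. Exponential feedback close to the bifurcation

Equality in step 4 requires $\chi=1$ and $2X=Y$. This suggests the following parameters.

**Theorem 4.** *Fix $a<0$. Take $k(t)=e^{-t/\tau}/\tau$, $\omega_0=1-\tau^{-2}$ and $D=\tau^{-9/4}$. For large $\tau$ a stationary IEI sequence exists. Every such sequence satisfies*

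$$\frac1r\sim\frac{\tau\ln\tau}2,\qquad C_v\sim\frac K{\ln^2\tau},\qquad\tau\to\infty.\tag{27}$$

*Proof.* The protocols are $v(t)=(A/\tau)\,w\,e^{-t/\tau}$. Their amplitudes $w\ge1$ form a Markov chain, $w_{i+1}=1+w_ie^{-T_i/\tau}$.

Put $\gamma=3\ln\tau/(8\tau)$, and define $\mu_*$ by $M(\mu_*)=1/\gamma$. Since $\ell=\tau^{3/4}=o(1/\gamma)$, Lemma 1 gives $L_*=L(\mu_*)\to\infty$ and $L_*\le C\ln\tau$. Thus $\mu_*=\tau^{-3/2+o(1)}$, which is much larger than $\delta$. Equation (10) then gives $L_*\sim\frac14\ln\tau$. The inhibition $\mu(t)$ reaches $\mu_*$ at the time

$$t_*(w)=\tau\ln\frac{Aw}{\tau(\mu_*-\delta)},\qquad t_*(1)\sim\frac{\tau\ln\tau}2.$$

*Fixed amplitude.* Let $1\le w\le\sqrt\tau$, and put $z=\gamma[t-t_*(w)]$ and $Z=\gamma[T-t_*(w)]$. The following estimates are uniform in $w$.

For $z$ bounded above, eq. (7) gives $dL/dz=-[1+o(1)]L/L_*$. By eq. (10), $h/\gamma\to e^z$ locally uniformly, and $h/\gamma\le2e^{z/2}$ for $-\gamma t_*(w)\le z\le0$. Summing eq. (15) over $O(\ln^2\tau)$ intervals of length at most $1/\gamma$ yields

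$$P(Z\le z)\le Ce^{z/2}+\tau^{-c},\qquad z\le0.\tag{28}$$

Since $Z\ge-C\ln^2\tau$, the negative part of $Z$ has a bounded fourth moment. So does the positive part, by eq. (14) with $\bar\mu=\mu_*$.

Lemma 4 identifies every limit law as $P(Z>z)=\exp(-e^z)$. Thus $Z$ converges, together with its first two moments, to a Gumbel variable of variance $\pi^2/6$.

*Fluctuations of the amplitude.* Equation (28) at $w=1$ and comparison give $\langle e^{-T/\tau}|w\rangle\le\tau^{-c}$ for every $w\ge1$. Iterating the recursion and using Minkowski's inequality, we obtain, for fixed $p\ge1$ and large $\tau$,

$$\|w-1\|_p\le\sum_{n\ge1}\tau^{-cn/p}\le2\tau^{-c/p}.\tag{29}$$

This holds in any stationary state and along the chain started at $w=1$. By Girsanov's theorem, the transition law depends continuously on $w$. A stationary state therefore exists, by the Krylov–Bogolyubov theorem.

Equation (29) shows that the shift $\gamma[t_*(w)-t_*(1)]=\gamma\tau\ln w$ tends to zero in mean square.

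It remains to treat $w>\sqrt\tau$. At time $t=t_*(w)$, we have $\theta\ge-\pi/2-Aw-\delta t+B(t)$. The number of remaining turns thus has $2$-norm at most $Cw$. By comparison and eq. (14), each turn takes a time with $2$-norm at most $C/\gamma$. Hence $\langle T^2|w\rangle\le\tau^4w^2$.

The contribution of $w>\sqrt\tau$ to $\gamma^2\langle[T-t_*(1)]^2\rangle$ is therefore at most $C\gamma^2\langle w^{10}\rangle$, which tends to zero. We conclude that $m\sim t_*(1)$ and $\sigma\sim\pi/(\sqrt6\,\gamma)$. This is eq. (27). ∎

By Theorem 1, rates bounded away from zero cannot give $C_v\to0$. Theorems 3 and 4 therefore establish eq. (2), both for exponential kernels and for all admissible kernels.

## VI. SUMMARY AND DISCUSSION

We have found the trade-off between rate and regularity for an excitable phase oscillator with negative event-triggered feedback of fixed strength. With exponential feedback, a small CV requires a mean IEI of $\exp\{[1+o(1)]\sqrt{K/C_v}\}$. With the best feedback, a mean IEI of order $C_v^{-2}\ln^{2/3}(1/C_v)$ is necessary and sufficient.

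The difference lies in how the inhibition ends. A dead time removes the barrier at once. A log-convex kernel decays fastest, in relative terms, directly after the event, so it can lower the barrier only gradually when the next event is due. Adding further timescales within the admissible class does not even change the constant $K$.

These results do not conflict with the simulations of Ref. [6] at $\omega_0=0.9$, but they show that the floor observed there does not extend to the whole excitable regime. The slow-feedback approximation of that work assumes $m\ll\tau$, whereas Theorem 4 has $m/\tau\sim\frac12\ln\tau$. Since eq. (27) is an asymptotic statement in $\ln\tau$, it should not be read as a numerical prediction at moderate $\tau$.

We have not determined the best constant in eq. (3) or its dependence on $a$. Theorem 3 also leaves out nonexponential kernels with $Ak(0)>1/4$, whose kicks may turn the phase backward. Theorem 1 still covers those kernels. Positive feedback, which can sustain oscillations without noise [6], lies outside all our bounds.

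## APPENDIX A: PASSAGE TIMES AT CONSTANT INHIBITION

We prove Lemma 1. By periodicity, eq. (8) becomes

$$M(\mu)=\frac{\int_{-\pi}^{\pi}d\theta\int_0^{2\pi}dy\,e^{F/D}}{D\,[1-e^{-2\pi(1-\mu)/D}]},\qquad F=\mu y-\int_{\theta-y}^\theta(1-\cos x)\,dx.$$

The bound $M(\mu+D)\le CM(\mu)$ follows directly.

For eq. (9), restrict the integral to $\theta\in[\theta_\mu,\theta_\mu+1/\ell]$ and $\theta-y\in[-\theta_\mu-1/\ell,-\theta_\mu]$. This region has area $\ell^{-2}$. On it, Taylor's formula gives $F/D\ge L-\theta_\mu\ell-1\ge L/2-C$, because $\theta_\mu\ell\le CL^{1/3}$.

For upper bounds, keep only $[\theta-y/4,\theta]\subset[-3\pi/2,\pi]$ in the integral defining $F$. There $1-\cos x\ge cx^2$, so

$$F\le\mu y-cy(\theta^2+y^2).\tag{A1}$$

Rescaling both variables by $\ell$ shows that $M/\ell$ is bounded whenever $\mu\ell^2\asymp L^{2/3}$ is bounded.

Finally, let $\mu\to0$ and $L\to\infty$, and put $(\theta,y)=\theta_\mu(\hat\theta,\hat y)$. The function $F/(DL)$ converges, with all derivatives on compact sets, to

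$$\frac34\int_{\hat\theta-\hat y}^{\hat\theta}(1-x^2)\,dx.$$

On $\hat y\ge0$ this limit has a unique global maximum. It lies at $(1,2)$, equals $1$, and is nondegenerate. By eq. (A1), the rescaled integral outside a large fixed disk stays bounded. Laplace's method therefore applies uniformly and gives $M\sim2\pi e^L/\sin\theta_\mu$.

The region $\theta\le\sqrt\mu$ lies in $\hat\theta\le1/\sqrt2$, away from the maximum. Its relative contribution is at most $e^{-cL}$. This proves eq. (10).

## APPENDIX B: TAIL ESTIMATES

We prove Lemma 2. The process $V(t)=\sup_{t'\le t}[B(t)-B(t')-b(t-t')]$ is a reflected Brownian motion with drift $-b$. Put $f(x)=e^{bx/D}-1-bx/D$. Since $f'(0)=0$, the process $f(V(t))-b^2t/D$ is a local martingale. Stopping at $V=d$ and using $f(d)\ge e^{bd/D}/2$ gives eq. (12).

For eq. (13), compare with $\mu=1/2$. The probability of ever reaching $x<-\pi/2$ is then

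$$\int_{-\pi/2}^\infty e^{U/D}\Big/\int_x^\infty e^{U/D}.$$

The claim follows from $U<0.35$ on $[-\pi/2,\infty)$ and $U(-\pi-2\pi j)=\pi/2+\pi j$.

After time $t'$, the mean time to the threshold from any state above $-\pi/2-2\pi j$ is at most $(j+1)M(\bar\mu)$. Apply Markov's inequality on $j$ successive windows of twice that length. Together with eq. (13), this gives

$$P\big(T>t'+2j(j+1)M(\bar\mu)\big)\le2^{-j}+e^{-j/D},\qquad j\ge1,$$

which implies eq. (14).

## APPENDIX C: LEAVING THE FAR SIDE OF THE BOTTLENECK

We prove Lemma 3. Let $E$ be the set of noise paths for which $\theta$ stays in $[0,\pi]$ during the first half of the window. Let $\tilde\theta$ have the same initial state and noise, but an additional drift $\eta=5/\ell^2$. While both solutions lie in $[0,\pi]$, their difference $x=\tilde\theta-\theta\ge0$ obeys

$$\dot x=\eta+2\sin(\theta+x/2)\sin(x/2)\ge\eta+1-\cos x.$$

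The protocol has dropped out of this inequality. It forces $x$ to reach $\pi$ within a time $\pi/\sqrt{\eta^2+2\eta}<\ell$ and then to exceed $\pi$. Hence $B$ and $B+\eta t$ cannot both belong to $E$.

The squared Cameron–Martin norm of this shift is $\eta^2\ell/(2D)=25/2$. The laws of $B$ and $B+\eta t$ thus have a fixed total variation distance $1-2p_1<1$. It follows that $P(E)\le1-p_1$.

Outside $E$, the phase either falls below zero, which suffices, or reaches $[\pi,3\pi/2]$ during the first half of the window. In the second case, restart time at that moment and put $y=3\pi/2-\theta$. Since $\sin y\ge y/3$ on $[0,2]$, we have $y\le\bar y$ until $y$ leaves $[0,2]$, where

$$d\bar y=-[\bar y/3+1-\mu(t)]\,dt-dB,\qquad\bar y(0)=\pi/2.$$

Under either hypothesis of the lemma, the mean of $\bar y$ is at most $\pi/2+1/10$ on $[0,\ell]$, and at most $\sqrt D$ at time $\ell$. Its fluctuation is an Ornstein–Uhlenbeck process. The variance of this process at time $\ell$ is asymptotic to $3D$, and its supremum on $[0,\ell]$ tends to zero in probability.

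A standard normal variable lies below $-1/\sqrt3$ with probability greater than $0.28$. Hence, for small $D$, we have $\sup\bar y<2$ and $\bar y(\ell)\le0$ with probability at least $1/4$. On this event $\theta$ reaches $3\pi/2$. The lemma holds with $p_0=p_1/4$.

## APPENDIX D: ESCAPE RATE FOR DECREASING INHIBITION

We prove Lemma 4. Write $\mu_2=\mu(t'')$. We first show that

$$P(T>t,\ \theta(t)>\sqrt{\mu_2})\le e^{-cL},\qquad t\le t''.\tag{D1}$$

Look back from $t$ over a time $2\lfloor L\rfloor\ell$, or to time zero if that comes first. Since $\theta(0)<0$, there are two possibilities.

Either $\theta$ stayed in $[0,3\pi/2)$ for $\lfloor L\rfloor$ full windows of length $2\ell$. By Lemma 3, this has probability at most $(1-p_0)^{\lfloor L\rfloor}$.

Or $\theta$ crossed $[0,\sqrt{\mu_2}]$ upward. The drift there is at most $-\mu_2/2$. By eq. (12), this has probability at most $CL^{7/3}e^{-cL}$. This proves eq. (D1).

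Now let $\bar\mu$ be either $\mu(t')$ or $\mu(t'')$, and put $\psi=\Theta_{\bar\mu}/M(\bar\mu)$. On $[-\pi,\sqrt{\mu_2}]$, eq. (10) gives $|\psi-1|\le e^{-cL}$. On $[\sqrt{\mu_2},3\pi/2]$, we have $0\le\psi\le1$. For $\theta\ge-\pi-2\pi(j+1)$, we have $\psi\le j+3$. Combining these facts with eqs. (13) and (D1), and using $L\le1/D$, we find

$$\big|\langle\psi(\theta(t))\,\mathbf 1_{T>t}\rangle-S(t)\big|\le e^{-cL},\qquad t\le t''.$$

By eq. (11), the drift of $\psi(\theta)$ on $[t',t'']$ is at most $-h(t')$ if $\bar\mu=\mu(t')$. It is at least $-h(t'')$ if $\bar\mu=\mu(t'')$. Since $q_{\bar\mu}$ is bounded and $\psi(3\pi/2)=0$, stopping at $T$ and averaging gives the two inequalities in eq. (15).

## REFERENCES

[1] A. S. Pikovsky and J. Kurths, Phys. Rev. Lett. **78**, 775 (1997).

[2] D. Sigeti and W. Horsthemke, J. Stat. Phys. **54**, 1217 (1989).

[3] B. Lindner, A. Longtin, and A. Bulsara, Neural Comput. **15**, 1761 (2003).

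[4] C. Zheng, *Trade-off between coherence and dissipation for excitable phase oscillators*, arXiv:2412.16603.

[5] T. R. Gingrich and J. M. Horowitz, Phys. Rev. Lett. **119**, 170601 (2017).

[6] J. A. Kromer, B. Lindner, and L. Schimansky-Geier, *Event-triggered feedback in noise-driven phase oscillators*, arXiv:1401.8112.

[7] J. A. Kromer, R. D. Pinto, B. Lindner, and L. Schimansky-Geier, *Noise-controlled bistability in an excitable system with positive feedback*, arXiv:1410.1705.

[8] I. Franović, S. Yanchuk, S. Eydam, I. Bačić, and M. Wolfrum, *Dynamics of a stochastic excitable system with slowly adapting feedback*, arXiv:2001.07650.

[9] J. Ladenbauer, M. Augustin, and K. Obermayer, *How adaptation currents change threshold, gain and variability of neuronal spiking*, arXiv:1307.5728.

[10] M. I. Freidlin, J. Stat. Phys. **103**, 283 (2001).

[11] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005).

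[12] J. Zhu and H. Nakao, *Stochastic periodic orbits in fast-slow systems with self-induced stochastic resonance*, arXiv:2104.04210.

[13] J. Kurkijärvi, Phys. Rev. B **6**, 832 (1972); A. Garg, Phys. Rev. B **51**, 15592 (1995).

[14] I. Lestas, G. Vinnicombe, and J. Paulsson, Nature **467**, 174 (2010).

[15] P. Reimann, C. Van den Broeck, H. Linke, P. Hänggi, J. M. Rubi, and A. Pérez-Madrid, Phys. Rev. E **65**, 031104 (2002).

[16] P. Hänggi, P. Talkner, and M. Borkovec, Rev. Mod. Phys. **62**, 251 (1990).
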